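# Does Every Level Count? The Exact Hardness of Soft Poly-Level Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Poly-level learning (PLL), as formulated by Jiao, Yang and Huang, nests $n$ smooth problems. Each lower level is a single-valued argmin, and its constraint may be softened by a distance tolerance. We ask whether every extra level makes this problem harder, and whether softening makes it easier. For objectives built from polynomials and the sine function, the exact and soft problems are $\Sigma^1_{n-2}$-complete when $n=3,4,5$. Beyond five levels the answer depends on the axioms of set theory. In Gödel's constructible universe, every level adds hardness. Under projective determinacy, five exact levels are as hard as any number of them, while the soft problem is $\Sigma^1_{\lfloor(2n-1)/3\rfloor}$-complete. Softening then makes PLL strictly harder from seven levels on, and every third level adds nothing. We also find the best upper and lower bounds in this hierarchy that ZFC can prove, assuming an inaccessible cardinal is consistent. Finally, four is the least depth at which no countable process of adding and removing $L$-cuts can recover the feasible region.

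**Index Terms**—Multi-level optimization, soft constraint, cutting planes, analytical hierarchy.

## I. Introduction

Multi-level optimization models hyperparameter tuning, architecture search and adversarial training. Jiao, Yang and Huang [1] call a problem *poly-level* when it has at least four levels. They write each lower level as an equation $x_i=\arg\min(\cdots)$, soften it to $\|x_i-\arg\min(\cdots)\|^2\le\varepsilon_i$, and approximate the resulting region by concave quadratic inequalities called $L$-cuts.

**Hardness and depth.** One motivation in [1] is that hardness increases with nesting depth. The evidence comes from multi-level linear programs [3]. The model of [1] differs from these in three ways: its objectives are smooth, its equations presuppose unique responses, and its constraints are soft. This leads to our first question: *In this model, is each level really harder than the last, and what does softening change?*

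A second question concerns the method: *Up to what depth can unlimited refinement by $L$-cuts recover the feasible region?*

We make three contributions.

**1)** We prove in ZFC that the exact and soft problems are $\Sigma^1_{n-2}$-complete for $n=3,4,5$. In the hard instances, every objective except the last is linear or convex quadratic.

**2)** We determine the hardness at every depth in three standard set-theoretic settings (Table I). In particular, whether six levels are harder than five is independent of ZFC, provided an inaccessible cardinal is consistent.

**3)** We show that feasible regions are Borel up to three levels and can fail to be Borel at four, for any tolerances. The threshold chosen in [1] is thus exactly where cuts stop being able to describe the region.

**Table I.** The index $k$ for which the $n$-level problem is $\Sigma^1_k$-complete.

| Setting | $n=3$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | $n\ge5$ |
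|---|---|---|---|---|---|---|---|---|---|
| $V=\mathbf L$, exact or soft | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $n-2$ |
| Projective determinacy (PD), soft | 1 | 2 | 3 | 3 | 4 | 5 | 5 | 6 | $\lfloor(2n-1)/3\rfloor$ |
| Levy model, soft | 1 | 2 | 3 | 3 | 4 | 4 | 5 | 5 | $\lfloor(n+1)/2\rfloor$ |
| PD or Levy model, exact | 1 | 2 | 3 | 3 | 3 | 3 | 3 | 3 | $3$ |

## II. Related Work

### A. Hardness of Nested Optimization

Jeroslow [2] and Sugishita and Carvalho [3] locate multi-level linear programs in the polynomial hierarchy, and [4] treats near-optimal robust variants. The closest work in optimization is by Bolte, Le, Pauwels and Vaiter [5]. They show that smooth bilevel problems express lower semicontinuous minimization and that polynomial ones are $\Sigma^p_2$-hard. They also remark that minimization can destroy Borel measurability. We give matching upper and lower bounds at every depth, with unique responses and with tolerances.

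### B. Descriptive Set Theory

It is classical that real quantifiers, together with the integers, define all projective sets [15]. Hanson [7] combines this with Diophantine representation [9] to obtain an inf–sup of a polynomial whose measurability is independent of ZFC. We use the same coding idea, with the sine function detecting integers as in [8].

Inf–sup formulas require neither attainment nor uniqueness, and their hierarchy is strict in ZFC. The collapse and periodicity in Table I come from uniqueness and its interaction with softness. To our knowledge they are new. The set-theoretic inputs are known: uniformization [10], the $Q$-theory of Kechris, Martin and Solovay [11], and Solovay's analysis of the Levy collapse [14].

### C. Non-linear Cuts

An $L$-cut [1] removes an open ball, as do the norm-induced cuts of [16]. Those works generate cuts from a continuous constraint function. We ask which regions can be represented at all, however the cuts are generated.

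## III. Soft Poly-Level Learning with Unique Responses

Let $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{d_i}$, and let $x_i^{(1)}$ be the first coordinate of $x_i$. Worker $j\in[M]$ holds objectives $f_{i,j}$, and $f_i=\sum_jf_{i,j}$. The tolerances are $\varepsilon_i=r_i^2$ with rational $r_i\ge0$. Let $F_{n+1}$ be the whole space, and for $i=n,\dots,2$ define

$$
\begin{aligned}
h_i(x_{<i},x_i)&=\inf_{x_{>i}}\{f_i(x):x\in F_{i+1}\},\\
a_i(x_{<i})&=\arg\min_{x_i}h_i(x_{<i},x_i),\\
F_i&=\{x\in F_{i+1}:\|x_i-a_i(x_{<i})\|^2\le\varepsilon_i\}.
\end{aligned}\tag{1}
$$

We thus read the softened problem optimistically: each level minimizes over the relaxed region left by the levels below it. An instance is *single-valued* if every argmin in (1) has exactly one point, for every $x_{<i}$. Its feasible region is $F_2$, and its value is $\mathrm{val}=\inf_{F_2}\max_jf_{1,j}$.

A function is *elementary* if it is a rational polynomial in the coordinates and in finitely many terms $\sin(\pi\ell(x))$, with $\ell$ rational and affine.

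**Definition 1 (Decision problems).** Given a single-valued $n$-level instance with elementary objectives, decide whether $\mathrm{val}<1/2$. This problem is $\mathrm{EXACT}_n$ when all $r_i=0$, and $\mathrm{SOFT}_n$ when all $r_i>0$.

We use the lightface analytical hierarchy [10] over $\mathcal N=\mathbb N^{\mathbb N}$. The class $\Pi^1_0=\Pi^0_1$ consists of the effectively closed sets. A $\Sigma^1_k$ set is a projection along $\mathcal N$ of a $\Pi^1_{k-1}$ set. The complements form $\Pi^1_k$, and $\Delta^1_k=\Sigma^1_k\cap\Pi^1_k$.

**Overview of the construction.** A level can evaluate an existential quantifier by choosing a witness, but its choice must be unique. If no canonical witness is available, a witness can instead be placed in the slack of a soft constraint, at the cost of one more level. Section III-A formalizes these two operations, and Section III-B applies them to quantifiers. The four lemmas are proved in Appendix A.

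### A. Level-wise Response Functions

A *ring* is a family of functions $\mathbb R^p\to\mathbb R$, for all $p$, that contains the elementary functions. It must be closed under sums, products and rational affine substitutions.

**Definition 2 (Response classes).** Let $\mathcal C$ be a ring. Each class below consists of the functions $u\mapsto x(u)^{(1)}$, where the stated condition holds for every $u$.

- $\mathcal B$: $x(u)$ is the only zero of $H(u,\cdot)$, for an elementary $H\ge0$.
- $\mathsf A\mathcal C$: $x(u)$ is the only minimizer of $H(u,\cdot)$, for some $H\in\mathcal C$.
- $\mathsf S\mathcal C$: $x(u)$ is the only minimizer of $\min_{y\in\mathbb R^q}H(u,\cdot,y)$, for some $q\ge1$ and $H\in\mathcal C$ whose minimum in $y$ is always attained in $[0,1]^q$.

**Lemma 1.** The classes $\mathcal B$, $\mathsf A\mathcal C$ and $\mathsf S\mathcal C$ are rings, and the last two contain $\mathcal C$. If $\varphi$ is elementary, then $\mathcal B$ contains $\mathbf 1[\varphi=0]$. It also contains $1/\varphi$ when $\varphi$ has no zero.

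A ring obtained from $\mathcal B$ by $m$ uses of $\mathsf A$ and $s$ uses of $\mathsf S$, in any order, has *depth* $1+m+2s$.

**Lemma 2.** Let $\tau$ belong to a ring of depth $n-1$. Fix any tolerances, positive if $\mathsf S$ is used. There are elementary $f_2,\dots,f_n$ with single-valued responses such that $a_2(x_1)^{(1)}=\tau(x_1)$. Here $f_n\ge0$ has a unique zero in $x_n$, and every other $f_i$ is a coordinate or $\|x_i\|^2$.

### B. Evaluating Quantifiers

For $E\subseteq\mathbb R^p\times\mathbb R^q$, write $E_u$ for its section at $u$ and put $\exists E=\{u:E_u\neq\emptyset\}$.

**Lemma 3.** Let $\mathcal C\supseteq\mathcal B$ be a ring containing $\mathbf 1_E$.

(a) Suppose $w\in\mathcal C$ is positive on $E$, and $w(u,\cdot)$ has a unique maximizer on each nonempty $E_u$. Then $\mathbf 1_{\exists E}\in\mathsf A\mathcal C$.

(b) If $E\subseteq\mathbb R^p\times[0,1)$, then $\mathbf 1_{\exists E}\in\mathsf S\mathcal C$.

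Define $\iota:\mathcal N\to[0,1)$ by the binary expansion $\iota(\alpha)=0.1^{\alpha(0)}0\,1^{\alpha(1)}0\cdots$. This bijection carries the lexicographic order to the usual order, and cylinders to half-open dyadic intervals. We apply it coordinatewise. A ring *tests* a class $\Gamma$ if it contains $\mathbf 1_{\iota(R)}$ for every $m$ and every $R\subseteq\mathcal N^m$ in $\Gamma$.

**Lemma 4.** The ring $\mathsf A\mathcal B$ tests $\Pi^1_0$.

## IV. Theoretical Analyses

**Definition 3 (Completeness).** A problem is *in* $\Sigma^1_k$ if some $\Sigma^1_k$ formula in the instance code gives the right answer on all its instances. It is *$\Sigma^1_k$-hard* if every $\Sigma^1_k$ subset of $\mathbb N$ has a computable many-one reduction to it. It is *complete* if both hold. Reductions to EXACT or SOFT must produce single-valued instances.

Two principles govern the growth of hardness. Neither is assumed unless stated.

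**Assumption $\mathrm U_k$ (Unique witnesses).** Every $\Sigma^1_k$ relation has the form $\exists\beta\,R(\alpha,\beta)$, where $R$ is $\Pi^1_{k-1}$ and each $\alpha$ has at most one witness $\beta$.

**Assumption $\mathrm C_k$ (Confined witnesses).** There are sets $Q(\alpha)\subseteq2^{\mathbb N}$, for $\alpha\in\mathcal N$, with two properties.

- (C1) $Q(\alpha)$ contains every $\Sigma^1_k(\alpha)$ subset of $\mathbb N$. For each $\beta\in Q(\alpha)$, it also contains every $\Sigma^1_k(\alpha,\beta)$ subset of $\mathbb N$.
- (C2) If $P(\alpha,\beta,m)$ is $\Pi^1_k$, with $m\in\mathbb N$, then so is $\exists\beta\in Q(\alpha)\,P(\alpha,\beta,m)$.

**Proposition 1.** Let $k\ge1$, and let the ring $\mathcal C\supseteq\mathsf A\mathcal B$ test $\Pi^1_{k-1}$. Then $\mathsf S\mathcal C$ tests $\Pi^1_k$. If $k=1$ or $\mathrm U_k$ holds, so does $\mathsf A\mathcal C$.

**Proposition 2.** Assume $\mathrm C_k$. Let $h$ be an extended-real $\Delta^1_k$ function such that each $h(u,\cdot)$ has exactly one minimizer $a(u)$. Then $a$ is $\Delta^1_k$, uniformly in a definition of $h$.

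Write $\mathbf L$ for Gödel's constructible universe. The *Levy model* is the extension of $\mathbf L$ by the collapse $\mathrm{Col}(\omega,{<}\kappa)$, where $\kappa$ is inaccessible in $\mathbf L$.

**Proposition 3.**

(a) ZFC proves $\mathrm U_2$.

(b) If $V=\mathbf L$, then $\mathrm U_k$ holds for all $k\ge2$.

(c) Under PD, $\mathrm U_k$ holds for even $k\ge2$ and $\mathrm C_k$ holds for odd $k\ge3$.

(d) In the Levy model, $\mathrm C_k$ holds for all $k\ge3$.

*Proofs:* Appendix B.

**Theorem 1 (Hardness in ZFC).** For $n\ge3$, both $\mathrm{EXACT}_n$ and $\mathrm{SOFT}_n$ are in $\Sigma^1_{n-2}$. They are $\Sigma^1_{n-2}$-complete for $n=3,4,5$. For $n\ge5$, $\mathrm{EXACT}_n$ is $\Sigma^1_3$-hard and $\mathrm{SOFT}_n$ is $\Sigma^1_{\lfloor(n+1)/2\rfloor}$-hard.

**Theorem 2 (Collapse and periodicity).** Let $n\ge5$.

(a) If $V=\mathbf L$, both problems are $\Sigma^1_{n-2}$-complete.

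(b) Under PD, $\mathrm{EXACT}_n$ is $\Sigma^1_3$-complete and $\mathrm{SOFT}_n$ is $\Sigma^1_{\lfloor(2n-1)/3\rfloor}$-complete.

(c) In the Levy model, $\mathrm{EXACT}_n$ is $\Sigma^1_3$-complete and $\mathrm{SOFT}_n$ is $\Sigma^1_{\lfloor(n+1)/2\rfloor}$-complete.

In both theorems, hardness holds for every fixed number of workers and every fixed choice of the permitted tolerances. The hard instances have value $0$ or $1$, and the value is attained.

*Proofs:* Appendix C.

*Discussion.* The analytical hierarchy on $\mathbb N$ is strict, which gives three consequences.

- Six levels reduce to five in the Levy model, but not in $\mathbf L$. If an inaccessible cardinal is consistent, ZFC therefore cannot decide whether the sixth level adds hardness. Nor can it improve any index in Theorem 1.
- Under PD, every $\mathrm{EXACT}_n$ reduces to $\mathrm{EXACT}_5$, while $\mathrm{SOFT}_7$ reduces to no $\mathrm{EXACT}_n$.
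- Already for $n=3$, the value cannot be obtained by taking a fixed finite number of nested limits of an algorithm's outputs. Otherwise the problem would be arithmetical.

The lower bounds survive a global gradient Lipschitz requirement. Multiplying $f_n$ in Lemma 2 by $e^{-\|x\|^2}$ keeps its minimizers and makes all its derivatives bounded. The other objectives are linear or quadratic.

The next theorem identifies uniqueness as the cause of the collapse. In the usual optimistic model with ties, $G_{n+1}$ is the whole space. The set $G_i$ consists of the points of $G_{i+1}$ that minimize $f_i$ among points of $G_{i+1}$ with the same $x_{<i}$.

**Theorem 3 (Ties).** With $G_2$ in place of $F_2$ and no uniqueness requirement, the decision problem is $\Sigma^1_{n-2}$-complete for every $n\ge3$, in ZFC.

*Proof:* Appendix D.

Call a set *cut-representable* if it arises from complements of open balls by iterated countable unions and intersections. This covers every set-theoretic limit, liminf or limsup of regions obtained by adding and removing $L$-cuts, including nested limits.

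**Theorem 4 (Two thresholds).** Fix any tolerances.

(a) For $n\le3$, every single-valued instance with continuous objectives has a cut-representable feasible region. Some single-valued elementary instance with $n=4$ does not.

(b) There is an elementary five-level instance, provably single-valued in ZFC, whose value is $1$ if every real is constructible and $0$ otherwise. For $n\le4$, forcing cannot change the value of an elementary instance that is single-valued in both models.

*Proof:* Appendix D.

*Discussion.* These are worst-case results about the formulation (1). They do not conflict with the convergence theorem of [1], which concerns a penalized surrogate with finitely many frozen cuts. They also require responses that are not locally bounded. If all responses are locally bounded, as in the assumptions of [6], induction makes each $h_i$ continuous. Each $a_i$ then has a closed graph and is continuous, so $F_2$ is closed.

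## V. Conclusion and Future Work

With unique responses, the fourth and fifth levels provably add hardness. Whether later levels do depends on the axioms, and soft constraints can raise the hardness beyond that of every exact problem. Two questions remain. One is whether the collapse is consistent without assuming the consistency of an inaccessible cardinal. The other is how Table I changes when each level treats the slack below it pessimistically.

## Appendix A: Detailed Proofs for Lemmas 1–4

*Proof of Lemma 1.* The cost $(z-\tau(u))^2$ puts every elementary $\tau$ in $\mathcal B$. It also puts every $\tau\in\mathcal C$ in $\mathsf A\mathcal C$ and $\mathsf S\mathcal C$. Affine substitutions in $u$ can be made inside $H$.

Let $\tau,\tau'$ come from costs $H,H'$, and let $*$ be addition or multiplication. Take $(z,x,x')$ as the decision variable in

$$H(u,x,y)+H'(u,x',y')+\big(z-x^{(1)}*x'^{(1)}\big)^2,$$

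omitting $y,y'$ for $\mathcal B$ and $\mathsf A\mathcal C$. The minimum in $(y,y')$ separates and is attained in the unit cube. The only minimizer, or the only zero in the case of $\mathcal B$, is $(\tau(u)*\tau'(u),x(u),x'(u))$. So all three classes are rings.

Finally, $(1-\varphi z)^2(z^2+\varphi^2)$ has exactly one zero $z=\varphi^+$. It equals $1/\varphi$ if $\varphi\ne0$, and $0$ otherwise. Hence $\varphi^+\in\mathcal B$ and $\mathbf 1[\varphi=0]=1-\varphi\varphi^+\in\mathcal B$. ∎

*Proof of Lemma 2.* We induct on the construction of the ring. Lower levels see all earlier blocks as one parameter vector, so the induction hypothesis applies to them. Also, any choice of $x_{\le i}$ extends to a point of $F_{i+1}$ by following the responses.

For $\tau\in\mathcal B$, take $f_2=H$.

For $\tau\in\mathsf A\mathcal C$ with cost $H$, let levels $3,\dots,n$ realize $a_3(x_1,x_2)^{(1)}=H(x_1,x_2)$. Set $f_2=x_3^{(1)}$. The feasible $x_3$ fill the ball of radius $r_3$ around $a_3$, so $h_2=H-r_3$. This has the required unique minimizer.

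For $\tau\in\mathsf S\mathcal C$ with cost $H$, take $x_3\in\mathbb R^q$ and let levels $4,\dots,n$ realize

$$a_4(x_1,x_2,x_3)^{(1)}=H(x_1,x_2,qx_3/r_3).$$

Set $f_3=\|x_3\|^2$ and $f_2=x_4^{(1)}$. Then $a_3=0$, so $qx_3/r_3$ ranges over the ball of radius $q$, which contains $[0,1]^q$. Therefore $h_2=\min_yH(x_1,x_2,y)-r_4$, which again has the required unique minimizer. ∎

*Proof of Lemma 3.* (a) Put $\chi=\mathbf 1_E(u,y)\,\mathbf 1[b=1]$, and minimize over $(b,y)$ the cost

$$H=-\chi w+(1-\chi)(b^2+\|y\|^2)\in\mathcal C.$$

If $E_u$ is empty, the only minimizer is $(0,0)$. Otherwise $H$ is negative exactly on $\{1\}\times E_u$. The only minimizer is then $(1,y^*)$, where $y^*$ maximizes $w$ on $E_u$.

(b) Let $H=b^2-2b\,\mathbf 1_E(u,y)$. Every value of $\mathbf 1_E(u,\cdot)$ occurs on $[0,1]$, and the value at $y=1$ is $0$. So the minimum in $y$ is attained in $[0,1]$ and equals $b^2-2\max(b,0)\mathbf 1_{\exists E}(u)$. Its only minimizer is $b=\mathbf 1_{\exists E}(u)$. ∎

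*Proof of Lemma 4.* Let $R\subseteq\mathcal N^m$ be effectively open. Then $\iota(R)$ is a union of cubes $\prod_s[j_s/N,(j_s+1)/N)$, where $(N,j)$ ranges over a computably enumerable set $W\subseteq\mathbb Z^{1+m}$ with $N\ge1$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $P$ such that $(N,j)\in W$ exactly when $P(N,j,\kappa)=0$ for some integer vector $\kappa$. Write $\nu=(N,j,\kappa)$, now regarded as a real vector. Let $E$ be the set of $(u,\nu,z)$ with

$$P(\nu)^2+\sum_t\sin^2(\pi\nu_t)+\sum_{s=1}^m\big((j_s+1-Nu_s)z_s^2-(Nu_s-j_s)\big)^2=0 .$$

By Lemma 1, $\mathbf 1_E\in\mathcal B$. The equation for $z_s$ is solvable exactly when $j_s\le Nu_s<j_s+1$, and it then determines $z_s$ up to sign. Hence $\exists E=\iota(R)$.

Let $J$ be a rational polynomial that maps the integer vectors $\nu$ injectively into $\mathbb N$. For example, apply $t\mapsto2t^2+t$ to each entry and then iterate Cantor pairing. Put

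$$c=(m+1)J(\nu)+\sum_{s=1}^m\Big(\frac12+\frac{z_s}{1+z_s^2}\Big).$$

The last sum lies in $[0,m]$. On a nonempty $E_u$, the function $c$ is therefore nonnegative and has a unique minimizer: take the $\nu$ with least $J$, and then every $z_s\le0$.

The weight $w=1/(1+c^2)$ is a rational function whose denominator has no zero, so $w\in\mathcal B$. Lemma 3(a) gives $\mathbf 1_{\iota(R)}\in\mathsf A\mathcal B$. This includes $R=\mathcal N^m$, so subtracting from $\mathbf 1_{[0,1)^m}$ handles complements. ∎

## Appendix B: Detailed Proofs for Propositions 1–3

*Proof of Proposition 1.* Write a $\Sigma^1_k$ set as the projection of a $\Pi^1_{k-1}$ set $R$, and put $E=\iota(R)$.

- For $\mathsf S\mathcal C$, apply Lemma 3(b).
- Under $\mathrm U_k$, choose $R$ with unique witnesses and apply Lemma 3(a) with $w=1$.
- For $k=1$, the sections of $R$ are closed in $\mathcal N$. Each nonempty one has a lexicographically least point, its leftmost branch. Apply Lemma 3(a) with $w=1-y$.

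Complements are handled as in Lemma 4. ∎

*Proof of Proposition 2.* Code a real vector $x$ by the set $\mathrm{cut}(x)=\{(j,q):q\in\mathbb Q,\ x^{(j)}<q\}$, regarded as a subset of $\mathbb N$. Let $\alpha$ code $u$ in this way, together with any integer parameters of $h$. Coding and decoding are arithmetical.

Put $v(u)=\min_xh(u,x)$. The relation $v(u)<q$ is $\Sigma^1_k$. By (C1), the set $\beta=\{q:v(u)<q\}$ belongs to $Q(\alpha)$. Since the minimizer exists and is unique,

$$(j,q)\in\mathrm{cut}(a(u))\iff\exists x\,\big[x^{(j)}<q\ \wedge\ \forall q'\in\beta\ \ h(u,x)<q'\big].$$

Thus $\mathrm{cut}(a(u))$ is $\Sigma^1_k(\alpha,\beta)$, and (C1) puts it in $Q(\alpha)$ too. It follows that

$$v(u)<q\iff\exists\gamma\in Q(\alpha)\,\big[\gamma\text{ codes a vector }x\text{ with }h(u,x)<q\big].$$

By (C2), the right side is $\Pi^1_k$. So $v$ is $\Delta^1_k$, and so is the graph $\{(u,x):h(u,x)=v(u)\}$ of $a$. These formulas depend only on the definitions of $h$. They are correct at every parameter value where the hypotheses hold. ∎

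*Proof of Proposition 3.* (a) The Kondô–Addison theorem [10, §4E] states that every $\Pi^1_1$ relation contains the $\Pi^1_1$ graph of a function with the same domain. This gives $\mathrm U_2$.

(b) If $V=\mathbf L$, then $\mathcal N$ has a wellordering $\preceq$ of type $\omega_1$ for which "$(z_j)_{j\in\mathbb N}$ enumerates $\{y':y'\preceq y\}$" is $\Sigma^1_2$ [10, §§5A, 8F]. Write this relation as $\exists t\,T_0(y,z,t)$ with $T_0\in\Pi^1_1$. Uniformize $T_0$ in $(z,t)$ to obtain $T\in\Pi^1_1$. Each $y$ then has exactly one pair $(z,t)$ with $T(y,z,t)$.

Assume $\mathrm U_k$, and consider $\exists y\,R(\alpha,y)$ with $R\in\Pi^1_k$. Write $\neg R(\alpha,y)$ as $\exists w\,S(\alpha,y,w)$, with $S\in\Pi^1_{k-1}$ and unique witnesses. The condition

$$R(\alpha,y)\wedge T(y,z,t)\wedge\forall j\,\big[(z_j=y\wedge w_j=0^\omega)\vee(z_j\ne y\wedge S(\alpha,z_j,w_j))\big]$$

on $(y,z,t,(w_j)_j)$ is $\Pi^1_k$. It can be met exactly when $y$ is the $\preceq$-least witness for $R$. In that case $z$, $t$ and all $w_j$ are determined. This proves $\mathrm U_{k+1}$, and (b) follows by induction from (a).

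(c) Under PD, $\Pi^1_{k-1}$ has the uniformization property for even $k$ [10, §6C], which gives $\mathrm U_k$.

For odd $k\ge3$, we use the sets $Q_k(\alpha)$ of [11] and two results about them under PD.

- $Q_k(\alpha)$ contains $\alpha$ and is closed under pairing, $\Delta^1_k$-reducibility and the $\Delta^1_k$-jump. The jump sends $\beta$ to the complete $\Pi^1_k(\beta)$ subset of $\mathbb N$.
- $Q_k(\alpha)$ is $\Pi^1_k$-bounded uniformly in $\alpha$. That is, $\Pi^1_k$ is closed under $\exists\beta\in Q_k(\alpha)$.

These give (C1) and (C2) for $Q(\alpha)=Q_k(\alpha)\cap2^{\mathbb N}$. For an inner-model account of the first result, see [12] and [13, §§1, 3].

(d) Take $Q(\alpha)=2^{\mathbb N}\cap\mathbf L[\alpha]$. In the Levy model this set is countable and contains every subset of $\mathbb N$ definable from $\alpha$ [14]. Since $\mathbf L[\alpha,\beta]=\mathbf L[\alpha]$ for $\beta\in Q(\alpha)$, (C1) follows.

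By countability, $\exists\beta\in Q(\alpha)\,P(\alpha,\beta,m)$ is equivalent to

$$\forall(\beta_j)_{j\in\mathbb N}\,\Big[Q(\alpha)\subseteq\{\beta_j:j\in\mathbb N\}\ \Rightarrow\ \exists j\,\big(\beta_j\in\mathbf L[\alpha]\wedge P(\alpha,\beta_j,m)\big)\Big].$$

Membership in $\mathbf L[\alpha]$ is $\Sigma^1_2$, so the premise is $\Pi^1_2$. The whole formula is therefore $\Pi^1_k$ for $k\ge3$. ∎

## Appendix C: Detailed Proofs for Theorems 1 and 2

**Lower bounds.** Suppose a ring of depth at most $n-1$ tests $\Pi^1_{k-1}$. Padding with $\mathsf A$ makes the depth exactly $n-1$. Given a $\Sigma^1_k$ set $X\subseteq\mathbb N$, choose $R\in\Pi^1_{k-1}$ with

$$e\in X\iff\exists\beta\,R((e,0,0,\dots),\beta).$$

Realize $\tau(u,y)=1-\mathbf 1_{\iota(R)}(u,y)$ once by Lemma 2. For input $e$, substitute $u=1-2^{-e}$ in the objectives and let $x_1=y$. Set $f_{i,j}=f_i/M$ for $i\ge2$, and

$$f_{1,j}=\big(x_2^{(1)}+r_2\big)^2 .$$

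For fixed $y$, the quantity $x_2^{(1)}+r_2$ ranges over $[\tau,\tau+2r_2]$. The least top-level cost is therefore $\tau^2=\tau$. So the value is $0$ if $e\in X$ and $1$ otherwise, and it is attained. This proves $\Sigma^1_k$-hardness.

By Lemma 4, $\Sigma^1_1$-hardness takes three levels. By Proposition 1, passing from $k$ to $k+1$ takes one more level if $k=1$ or $\mathrm U_k$ holds. In the soft problem it never takes more than two. Proposition 3 now gives these sufficient numbers of levels.

- In ZFC, $k+2$ levels suffice for $k\le3$, and $2k-1$ soft levels suffice for $k\ge3$.
- If $V=\mathbf L$, then $k+2$ levels suffice for all $k$.
- Under PD, for $m\ge1$, $3m+1$ soft levels suffice for $k=2m$, and $3m+2$ suffice for $k=2m+1$.

Solving for the largest $k$ at each $n$ gives all the stated lower bounds.

**Upper bounds.** Every formula below has the instance code as an extra argument and needs to be correct only on single-valued instances. Vectors of all lengths are regarded as points of $\bigsqcup_d\mathbb R^d$. We use two standard facts [10]: $\Delta^1_k$ functions are closed under composition, and an extended-real function $g$ is $\Delta^1_k$ exactly when the relation $g<q$, $q\in\mathbb Q$, is.

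With $v_i(u)=\inf_xh_i(u,x)$, we have

$$x=a_i(u)\iff\forall q\in\mathbb Q\,\big[v_i(u)<q\Rightarrow h_i(u,x)<q\big].\tag{2}$$

*Step 1: $a_n$ and $a_{n-1}$ are $\Delta^1_1$.* The graph of $a_n$ is $\Pi^0_1$, because it suffices to compare with rational points. Next, $h_{n-1}(u,x)<q$ holds exactly when there are an integer $K$, a rational $q'<q$, and $z,z'\in[-K,K]^{d_n}$ with

$$z=a_n(u,x),\qquad\|z'-z\|\le r_n,\qquad f_{n-1}(u,x,z')\le q'.$$

Projection along a rational cube preserves $\Pi^0_1$, so this relation is $\Sigma^0_2$. Quantifying $x$ over a cube as well shows that $v_{n-1}(u)<q$ is $\Sigma^0_2$. By (2), the graph of $a_{n-1}$ is arithmetical.

*Step 2: if $a_{i+1},\dots,a_n$ are $\Delta^1_k$, then $a_i$ is $\Delta^1_{k+1}$.* The set $F_{i+1}$ is $\Delta^1_k$, so the relations $h_i<q$ and $v_i<q$ are $\Sigma^1_k$. Apply (2).

*Step 3: assume $\mathrm C_k$. If $a_{i+1}$ is $\Delta^1_k$ and $a_{i+2},\dots,a_n$ are $\Delta^1_{k-1}$, then $a_i$ is $\Delta^1_k$.* Treat the center of the next ball as a free variable:

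$$g(x_{\le i},z)=\inf_{x_{>i}}\{f_i(x):\|x_{i+1}-z\|\le r_{i+1},\ x\in F_{i+2}\}.$$

The relation $g<q$ is $\Sigma^1_{k-1}$, so $g$ is $\Delta^1_k$. Hence $h_i(x_{\le i})=g(x_{\le i},a_{i+1}(x_{\le i}))$ is $\Delta^1_k$. Apply Proposition 2.

*Step 4: assume $\mathrm C_3$ and zero tolerances. If $a_{i+1},\dots,a_n$ are $\Delta^1_3$, so is $a_i$.* Here $h_i$ is a composition of $f_i$ with the lower responses, so it is $\Delta^1_3$. Apply Proposition 2.

*Step 5: counting.* If all responses are $\Delta^1_k$, then $F_2$ is $\Delta^1_k$ and the condition $\mathrm{val}<1/2$ is $\Sigma^1_k$. List the indices obtained for $a_n,a_{n-1},\dots$. Step 1 starts the list with $1,1$, and Step 2 raises the index by one. Step 3 repeats a newly reached index $k$ once whenever $\mathrm C_k$ holds. We obtain:

| Setting | Indices from the bottom | Entry $n-1$, for $n\ge5$ |
|---|---|---|
| ZFC | $1,1,2,3,4,5,\dots$ | $n-2$ |
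| PD, soft | $1,1,2,3,3,4,5,5,6,7,7,\dots$ | $\lfloor(2n-1)/3\rfloor$ |
| Levy model, soft | $1,1,2,3,3,4,4,5,5,\dots$ | $\lfloor(n+1)/2\rfloor$ |
| PD or Levy model, exact (Step 4) | $1,1,2,3,3,3,\dots$ | $3$ |

The first row also covers $n=3,4$. Together with the lower bounds, this proves both theorems. ∎

## Appendix D: Detailed Proofs for Theorems 3 and 4

*Proof of Theorem 3.* The set $G_n$ is $\Pi^0_1$. The compactness argument of Step 1 shows that $G_{n-1}$ is arithmetical. If $G_{i+1}$ is $\Delta^1_k$, then $G_i$ is $\Pi^1_k$ by its definition, hence $\Delta^1_{k+1}$. So $G_2$ is $\Delta^1_{n-2}$, and the problem is in $\Sigma^1_{n-2}$.

For hardness, define $\mathsf A'\mathcal C$ like $\mathsf A\mathcal C$, but require only that minimizers exist and share their first coordinate. The proof of Lemma 1 shows that this is a ring containing $\mathcal C$.

In the proof of Lemma 2, use zero tolerances and the following invariant: above each $x_1$ the set $G_2$ is nonempty, and $x_2^{(1)}=\tau(x_1)$ on it. The choice $f_2=x_3^{(1)}$ preserves this invariant, since then $f_2=H(x_1,x_2)$ on $G_3$.

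In Lemma 3(a), take $w=1$. All minimizers have $b=\mathbf 1_{\exists E}(u)$, with no uniqueness hypothesis. Thus each use of $\mathsf A'$ adds one quantifier at the cost of one level. The reduction of Appendix C gives $\Sigma^1_{n-2}$-hardness. ∎

*Proof of Theorem 4.* (a) Every closed set is a countable intersection of complements of open balls. The cut-representable sets are therefore exactly the Borel sets. For $n\le3$, relativize Step 1 to a real that codes the continuous objectives. This shows that $F_2$ is Borel.

For $n=4$, let $R\subseteq\mathcal N$ be the set of codes of ill-founded trees. It is $\Sigma^1_1$ and not Borel [15]. By Lemma 4 and Proposition 1, $\mathbf 1_{\iota(R)}$ belongs to $\mathsf A\mathsf A\mathcal B$, which has depth three. Realize it by Lemma 2. The projections onto $x_1$ of

$$F_2\cap\{x_2^{(1)}=1+r_2\}\qquad\text{and}\qquad F_2\cap\{x_2^{(1)}=-r_2\}$$

are $\iota(R)$ and its complement. If $F_2$ were Borel, both projections would be analytic. By Suslin's theorem, an analytic set with analytic complement is Borel. Since $\iota$ is continuous, $R$ would be Borel, a contradiction.

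(b) The relation $\beta\notin\mathbf L$ is $\Pi^1_2$. Apply the five-level construction of Appendix C to the sentence $\exists\beta\,(\beta\notin\mathbf L)$. The normal forms, the Kondô–Addison uniformization and the Diophantine representation used there are effective and provably correct in ZFC. They yield one fixed instance with the stated value. That value is $1$ in $\mathbf L$ and $0$ after adding a Cohen real.

For $n\le4$, Steps 1 and 2 express each condition $\mathrm{val}<q$ by a $\Sigma^1_2$ formula, provably correct for single-valued instances. By Shoenfield's absoluteness theorem [10, §8F], forcing does not change the truth of such formulas. ∎
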